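# Feasible Distributed Resource Allocation at a Linear Rate Independent of the Problem Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that share physical resources need allocation methods that can be stopped at any moment without violating a constraint. The known rates of such methods are sublinear or deteriorate with the conditioning of the problem. We give a distributed algorithm whose iterates are all feasible and which converges linearly to the exact optimal value of every convex problem with compact local constraint sets. With $n$ nodes and $m$ coupling constraints, the expected error falls by a constant factor every $O(m^2\log^2(mn))$ mixing times of the network. No smoothness, strong convexity, Slater or rank condition is assumed, and no other parameter enters the rate. Each node holds $O(m^2\log(mn))$ local problems on average, and each transaction involves at most $m+1$ nodes, the fewest possible. We also determine the exact worst-case rate of reallocation within prescribed groups, the scheme that underlies the algorithm of Wu, Magnússon, and Johansson.

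## I. Introduction

This paper asks how fast a network can optimize its use of shared resources when the allocation must always be feasible. The classical feasible methods [1]–[3] move resources along gradient differences and allow at most very simple local constraints. Wu, Magnússon, and Johansson [4] removed this restriction with their distributed resource reallocation algorithm (DRRA). In DRRA, a node obtains the cost functions of its neighbors and solves the allocation problem of its neighborhood exactly, with barriers in place of the local constraints. Under Slater-type and rank conditions, the cost converges to the optimal value of the barrier problem. No rate is given in [4].

Later feasible methods come with rates. The barrier method in [5] takes $O(\epsilon^{-5})$ iterations to reach accuracy $\epsilon$ on smooth convex problems. The methods in [6] converge exactly, at sublinear rates, under a rank condition. Linear rates, as in [2], [3], [7], rest on regularity assumptions such as strong convexity and degrade with the corresponding constants. A coordinator that aggregates the responses of all nodes can run a cutting-plane method [8] on the dual problem, but its iteration count still contains the logarithm of a Slater-type condition number. To our knowledge, no distributed method has been shown to have a linear rate that is uniform over all convex problems, short of collecting the whole problem at one node.

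An exact subproblem solution, unlike a gradient step, is indifferent to conditioning. Motivated by this feature of DRRA, we design a share-splitting reallocation algorithm (SSRA) that *keeps every iterate feasible and converges to the exact optimal value at a linear rate determined only by the network and the number of coupling constraints.* We also analyze reallocation within prescribed groups, as in DRRA. With groups of size $g$, it needs order $(n/g)^m$ iterations or more to halve the error in the worst case. On good expanders, however, it quickly reaches a cost that is optimal up to a small fraction of frozen nodes.

Several ideas have precedents. That small coalitions suffice to certify optimality is classical in exchange economies [9], [10]. For scalar variables, the best elementary move is known to remove a fraction of order $1/n$ of the error; see [11] for the integer case. Our splitting rule adapts Clarkson's reweighting [12], and Lemma 3 uses the leave-one-out argument of [13]. Distributed algorithms in this tradition [14], [15] solve LP-type problems, whose solution is determined by a few constraints. They do not apply directly here, because an optimal allocation depends on all $n$ nodes. The new ingredients are a Helly-type inequality for sums (Lemma 4) and an entropy bound (Lemma 2) that lets all discovered trades be executed together.

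Section II states the problem and rewrites its error in terms of prices. Section III presents SSRA, and Section IV proves its rate. Section V treats prescribed groups, and Section VI concludes.

### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-one vector. We use Helly's theorem in this form: if finitely many convex sets in $\mathbb R^m$ have empty intersection, then so do some $m+1$ or fewer of them.

## II. Problem Formulation and Transformation

This section introduces the problem, a dual expression for its error, and two examples.

### A. Problem Formulation

The nodes $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate in synchronous rounds over a connected undirected graph, in which node $i$ has neighbors $\mathcal N_i$. They wish to solve

$$
\underset{x_i\in\mathcal X_i,\ i\in\mathcal V}{\text{minimize}}\quad f(x):=\sum_{i\in\mathcal V}f_i(x_i)\qquad\text{subject to}\quad\sum_{i\in\mathcal V}A_ix_i=b,\tag{1}
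$$

where $\mathcal X_i\subseteq\mathbb R^{d_i}$, $b\in\mathbb R^m$ and $m\ge1$. The optimal value is $f^\star$.

**Assumption 1.** Each $\mathcal X_i$ is convex and compact, each $f_i$ is convex and continuous on $\mathcal X_i$, and the initial allocation $x^0$ is feasible.

A coupling inequality $\sum_i g_i(x_i)\le b'$ with convex continuous $g_i$ fits this form. Add a local variable $y_i\ge g_i(x_i)$ with a sufficiently large upper bound, and impose $\sum_i y_i=b'$. If only the feasible set is compact, as in [4], intersect each $\mathcal X_i$ with a large box. Neither step changes the number of coupling constraints.

We fix a symmetric stochastic matrix $W$ with $W_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$, and put $\sigma=\|W-\mathbf 1\mathbf 1^T/n\|<1$. The *mixing time* $L$ is any integer such that

$$
(W^L)_{ij}\ge\frac1{2n}\qquad\forall i,j\in\mathcal V.\tag{2}
$$

Since $|(W^L)_{ij}-1/n|\le\sigma^L$, one may take $L=\lceil\log(2n)/(1-\sigma)\rceil$.

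### B. Problem Transformation Using Prices

Fix a feasible $x$. The *local gap* of node $i$ at a price $\lambda\in\mathbb R^m$ is

$$
h_i(\lambda)=\max_{z\in\mathcal X_i}\big\{f_i(x_i)-f_i(z)+\lambda^TA_i(x_i-z)\big\}.
$$

It is finite, convex and nonnegative.

A *share* $a$ has an owner $o(a)\in\mathcal V$ and a size $\theta_a\in(0,1]$. Its local gap is $h_a=\theta_ah_{o(a)}$. Distinct shares may have the same owner and size. The *gain* $r(S)$ of a finite set $S$ of shares is the optimal value of

$$
\begin{aligned}
\underset{z_a\in\mathcal X_{o(a)},\ a\in S}{\text{maximize}}\quad&\sum_{a\in S}\theta_a\big(f_{o(a)}(x_{o(a)})-f_{o(a)}(z_a)\big)\\
\text{subject to}\quad&\sum_{a\in S}\theta_aA_{o(a)}(z_a-x_{o(a)})=0.
\end{aligned}\tag{3}
$$

We identify a node with a share of size one. The Lagrangian of (3) is affine in $\lambda$, and it is concave and continuous in $z$ on a compact convex set. The minimax theorem [16] therefore gives

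$$
r(S)=\inf_{\lambda}\sum_{a\in S}h_a(\lambda),\qquad r(\mathcal V)=f(x)-f^\star.\tag{4}
$$

The infimum need not be attained.

### C. Motivating Examples

*1) Economic dispatch:* Here $m=1$, $A_i=1$, and each $\mathcal X_i$ is an interval. Generation costs are often piecewise linear, and generators at their limits can block exchanges along a path [5, Example 2]. SSRA solves this problem by bilateral transactions, at a rate independent of the costs and capacities.

*2) Multiple resources:* Suppose node $m+1$ runs a process that needs $m$ resources, and only node $l$ supplies resource $l$. The problem is to minimize $-x_{m+1}$ subject to $x_l=x_{m+1}$ for $l\le m$, with these variables in $[0,1]$. From $x^0=0$, no set of $m$ nodes can lower the cost. A feasible method must therefore bring together $m+1$ particular nodes out of $n$.

## III. Algorithm

This section develops SSRA from the expression (4).

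### A. Algorithm Idea: Splitting Nodes into Shares

By (4), the error is large when no price makes all local gaps small. By Helly's theorem, such a disagreement is witnessed by $m+1$ nodes, and they can trade profitably. However, the witnesses may be rare, and one large node may need to trade with many small ones at once. We address both difficulties by letting the nodes that determine prices split into more and more shares.

For a tolerance $\eta>0$ and a finite set $S$ of shares, define

$$
v(S)=\inf_\lambda\max_{a\in S}h_a(\lambda),\qquad
\lambda(S)=\arg\min\big\{\|\lambda\|:\ h_a(\lambda)\le v(S)+\eta\ \ \forall a\in S\big\},\tag{5}
$$

with $v(\emptyset)=0$. The price $\lambda(S)$ exists and is unique, because the set in (5) is nonempty, closed and convex. The function $v$ is nondecreasing under inclusion, and (4) gives $r(S)\ge v(S)$.

### B. Share-Splitting Reallocation Algorithm (SSRA)

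Choose any $\delta>0$, and set

$$
H=\big\lceil2\log_2\!\big(8(m+1)^2n\big)\big\rceil,\qquad T=4(m+1)H,\qquad\eta_k=\frac{\delta\,2^{-k}}{16(m+1)n}.\tag{6}
$$

Throughout iteration $k$, the quantities in (3)–(5) refer to $x=x^k$ and $\eta=\eta_k$. Ties are broken by any deterministic rule.

**Algorithm 1 (SSRA).** For $k=0,1,\dots$:

1. Each node $i$ creates one share of size $1$, which carries $(f_i,\mathcal X_i,A_i,x_i^k)$.
2. For each stage $t=1,\dots,T$:
   - (a) Every share independently takes $L$ steps of the random walk $W$. Let $S^{t,j}$ be the set of shares that land at node $j$.
   - (b) Each node $j$ picks an inclusion-minimal $R^{t,j}\subseteq S^{t,j}$ with $v(R^{t,j})=v(S^{t,j})$. It then picks an inclusion-minimal $Q^{t,j}$ with $R^{t,j}\subseteq Q^{t,j}\subseteq S^{t,j}$ and $\lambda(Q^{t,j})=\lambda(S^{t,j})$.
   - (c) Node $j$ solves (3) for $R^{t,j}$ and records a *transaction*: for each $a\in R^{t,j}$, add $\frac{\theta_a}{H}(z_a-x^k_{o(a)})$ to the variable of $o(a)$.
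   - (d) Node $j$ replaces each share in $Q^{t,j}$ by two shares with the same owner and half the size.
3. The shares retrace their walks, with halves merging where they were created, and deliver the recorded changes to their owners.
4. The nodes apply all transactions to $x^k$ and obtain $x^{k+1}$.

### C. Distributed Implementation

An iteration takes $2TL$ rounds of communication between neighbors and needs no leader. The sets in step 2(b) can be found by deleting shares one at a time. Each deletion is tested by solving the convex problems in (5), which have $m$ variables.

By Lemma 1 below, a node creates at most $2m+1$ additional shares per stage. Since $W$ is doubly stochastic, a step of the walk does not increase the largest expected number of shares at a node. In every round, each node therefore holds at most $1+(2m+1)T=O(m^2\log(mn))$ shares in expectation.

As in [4], nodes transmit cost functions and solve small subproblems exactly. Our bounds count rounds and subproblems, not the arithmetic within a subproblem. Unlike in [4], cost functions travel beyond one hop, and the parties to a transaction need not be adjacent. The second example above shows that the latter cannot be avoided under Assumption 1.

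## IV. Convergence Analysis

This section establishes the feasibility and the rate of SSRA.

### A. Main Result

**Theorem 1.** *Suppose Assumption 1 holds. Then all iterates $x^k$ of Algorithm 1 are feasible to (1). In addition,*

1. *each transaction involves at most $m+1$ nodes, and applying any subset of the transactions of iteration $k$ to $x^k$ gives a feasible point of cost at most $f(x^k)$;*
2. *for every $k\ge0$,*

$$
E[f(x^k)]-f^\star\le\Big(1-\frac1T\Big)^k\big(f(x^0)-f^\star+\delta\big).
$$

*Proof:* See Section IV-B. ∎

The expected errors are summable, so $f(x^k)\to f^\star$ with probability 1. Taking $\delta=\epsilon$, the expected error is at most $\epsilon$ after

$$
O\!\left(m^2\log^2(mn)\cdot L\cdot\log\Big(2+\frac{f(x^0)-f^\star}{\epsilon}\Big)\right)
$$

rounds. For fixed $m$, this is within polylogarithmic factors of the usual bound for averaging numbers with $W$. If $\sigma$ is also bounded away from $1$, both the number of rounds and the expected number of local problems per node are polylogarithmic in $n$.

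The proof uses the walks only through their independence and (2). If shares can be routed to uniformly random nodes along shortest paths, then $L$ can be replaced by the diameter, possibly with more traffic at the relays.

### B. Proof of Theorem 1

We fix an iteration $k$, condition on $x=x^k$, and assume inductively that $x$ is feasible. The first two lemmas bound the amount of splitting.

**Lemma 1.** *Let $R\subseteq Q\subseteq S$ be as in step 2(b). Then $|R|\le m+1$ and $|Q|\le2m+1$. Removing a share $a\in S\setminus Q$ from $S$ changes neither $v(S)$ nor $\lambda(S)$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *There are never more than $2(m+1)nT$ shares. For each node, the total size of its shares that are split during the iteration is at most $H$.*

*Proof:* See Appendix B. ∎

Every share that trades is also split. By Lemma 2, the coefficients $\theta_a/H$ of any node's trades sum to at most one. After any subset of the transactions, the variable of node $i$ is thus a convex combination of $x_i$ and points $z_a\in\mathcal X_i$. Each transaction preserves the coupling constraint by (3). By convexity, the cost falls by at least the sum of $r(R^{t,j})/H$ over the applied transactions. This proves feasibility and part 1. Since $r(R^{t,j})\ge v(R^{t,j})=v(S^{t,j})$, it also gives

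$$
f(x^{k+1})\le f(x)-\frac1H\sum_{t,j}v(S^{t,j}).\tag{7}
$$

It remains to compare this decrease with the error. Say that a share $a$ *objects* to a set $S$ if $h_a(\lambda(S))>v(S)+\eta_k$. Among the shares of node $i$ that exist at the start of stage $t$, let $\mu_i^{t,j}\in[0,1]$ be the total size of those that object to $S^{t,j}$. The sizes of a node's shares always sum to one. Summing the local gaps of all shares that do not object, and using Lemma 2, we obtain

$$
\sum_{i\in\mathcal V}(1-\mu_i^{t,j})\,h_i\big(\lambda(S^{t,j})\big)\le2(m+1)nT\,\big(v(S^{t,j})+\eta_k\big).\tag{8}
$$

The next lemma shows that every node objects rarely.

**Lemma 3.** *For each $i\in\mathcal V$, $\ E\big[\sum_{t,j}\mu_i^{t,j}\big]\le2nH$.*

*Proof:* See Appendix C. ∎

A rare objection may still correspond to an arbitrarily large local gap, so we cannot simply average the prices in (8). The following lemma instead finds one price that each node can write as its own average of the prices.

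**Lemma 4.** *Let $\Omega$ be a finite set, $\lambda_\omega\in\mathbb R^m$ and $c_{i\omega}\ge0$ for $\omega\in\Omega$, $i\in\mathcal V$, and let $\beta>0$. Define the polytopes*

$$
Z_i=\Big\{\sum_\omega w_\omega\lambda_\omega:\ \sum_\omega w_\omega=1,\ \ 0\le\beta w_\omega\le c_{i\omega}\ \ \forall\omega\Big\}.
$$

*(i) If the sets $Z_i$, $i\in\mathcal V\setminus B$, have a common point, then*

$$
\beta\,r(\mathcal V\setminus B)\le\sum_\omega\sum_{i\in\mathcal V}c_{i\omega}h_i(\lambda_\omega).
$$

*(ii) If $\sum_\omega\min_{i\in I}c_{i\omega}\ge\beta$ for all $I\subseteq\mathcal V$ with $1\le|I|\le m+1$, then all the $Z_i$ have a common point.*

*Proof:* See Appendix D. ∎

The walks of the iteration have finitely many outcomes $\xi$. Let $\Omega$ consist of the triples $\omega=(\xi,t,j)$, with probabilities $q_\omega=\Pr(\xi)/(nT)$. Put $\lambda_\omega=\lambda(S^{t,j})$ and $\mu_{i\omega}=\mu_i^{t,j}$, both evaluated at $\xi$, and let $c_{i\omega}=q_\omega(1-\mu_{i\omega})$. For $1\le|I|\le m+1$, Lemma 3 and (6) give

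$$
\sum_\omega\min_{i\in I}c_{i\omega}\ge1-\sum_{i\in I}\sum_\omega q_\omega\mu_{i\omega}\ge1-(m+1)\frac{2H}{T}=\frac12.
$$

Apply Lemma 4 with $\beta=1/2$ and $B=\emptyset$. By (4) and (8),

$$
\frac12\big(f(x)-f^\star\big)\le2(m+1)\Big(E\Big[\sum_{t,j}v(S^{t,j})\Big]+nT\eta_k\Big).
$$

Write $e_k=E[f(x^k)]-f^\star$. Combining the last inequality with (7) and averaging over $x^k$ yields

$$
e_{k+1}\le\Big(1-\frac1T\Big)e_k+4(m+1)n\eta_k=\Big(1-\frac1T\Big)e_k+\frac{\delta\,2^{-k}}4.
$$

As $T\ge4$, it follows that $e_{k+1}+\delta2^{-k-1}\le(1-1/T)(e_k+\delta2^{-k})$. This proves part 2.

## V. Reallocation in Prescribed Groups

This section determines what can be achieved without splitting. Let $S_\omega\subseteq\mathcal V$, $\omega\in\Omega$, be finitely many groups. At each iteration, a collection of pairwise disjoint groups is drawn independently from a fixed distribution, and $S_\omega$ is included with probability $q_\omega$. In *group reallocation*, each selected group solves (3) and adopts the solution.

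DRRA with the voting rule of [4] is an instance. Its groups are $S_j=\mathcal N_j\cup\{j\}$, and $1/q_j$ is the number of nodes within two hops of $j$. Its local variables include the right-hand side allocations, and its costs include the barriers. To meet Assumption 1, restrict each local variable to the projection of the compact initial sublevel set. This does not change the iterates.

For an integer $1\le\nu\le n$, define the *meeting rate*

$$
\rho(\nu)=\frac1\nu\ \min_{\substack{B_0,\dots,B_m\subseteq\mathcal V\\|B_0|=\dots=|B_m|=\nu}}\ \sum_\omega q_\omega\min_{0\le l\le m}|S_\omega\cap B_l|.
$$

In particular, $\rho(1)$ is the smallest probability that $m+1$ given nodes lie in one selected group. For $s\ge0$, let

$$
f_s^\star=\sup\big\{f(x)-r(\mathcal V\setminus B):\ x\text{ feasible},\ |B|\le s\big\},
$$

where $r$ is evaluated at $x$. This is the optimal cost when an adversary freezes up to $s$ nodes at their values in some feasible allocation. Note that $f_0^\star=f^\star$. We consider guarantees of the form

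$$
E[f(x^k)]-f_s^\star\le(1-\beta)^k\big(f(x^0)-f_s^\star\big)\qquad\forall k\ge0.\tag{9}
$$

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *Group reallocation satisfies (9) with $s=0$ and $\beta=\rho(1)$. For some linear program, it does so with equality.*
2. *For every $\nu$, it satisfies (9) with $s=C_m(\nu-1)$ and $\beta=\rho(\nu)/(m+1)$, where $C_m$ depends only on $m$.*
3. *For every $\nu$ and $s\le\nu/2$, there is a linear program with $f(x^0)>f_s^\star$ on which every feasible method that exchanges resources only within the selected groups obeys*

$$
E[f(x^k)]-f_s^\star\ge\big(1-2k\rho(\nu)\big)\big(f(x^0)-f_s^\star\big).
$$

*Proof:* See Appendix E. ∎

By part 1, DRRA converges linearly whenever every $m+1$ nodes lie in a common closed neighborhood, and the rate does not depend on the barrier parameter. For $m=1$, this condition says that the diameter is at most two.

Part 1 also shows what splitting gains. Suppose all groups have size at most $g$. A fixed node and $m$ uniformly random nodes share a selected group with probability at most $(g/n)^m$, so $\rho(1)\le(g/n)^m$. In contrast, SSRA needs only $T^2$ stages for a constant-factor reduction.

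On good expanders, a few frozen nodes suffice to restore a fast rate, and the constants are explicit.

**Theorem 3.** *Suppose Assumption 1 holds, the groups are $S_j=\mathcal N_j\cup\{j\}$, and $q_j\ge\gamma W_{ij}$ for all $i,j$ and some $\gamma>0$. Then group reallocation satisfies (9) with*

$$
\beta=\gamma/4,\qquad s=8(m+1)^2\sigma^2n.
$$

*Proof:* See Appendix F. ∎

On a $d$-regular graph with uniform weights and the voting rule, one can take $\gamma=1/d$. If the graph is near-Ramanujan, then $s/n=O(m^2/d)$. The cost of freezing is bounded as follows.

**Lemma 5.** *Suppose each $f_i$ varies by at most $\Delta$ on $\mathcal X_i$, each $A_i\mathcal X_i$ has diameter at most $D$, and (1) remains feasible when $b$ is changed by any vector of norm at most $n\kappa$, where $\kappa>0$. Then $f_s^\star-f^\star\le s\Delta(1+D/\kappa)$.*

*Proof:* See Appendix G. ∎

## VI. Conclusion

Exact reallocation among a few nodes at a time solves every convex resource allocation problem with compact local sets, with feasible iterates and at a linear rate independent of the data. With prescribed groups, the worst-case rate is exactly the probability that the least favorable $m+1$ nodes meet. Splitting replaces the resulting factor of order $n^m$ by $O(m^2\log^2(mn))$. We do not know whether the latter factor is optimal, or whether a similar rate is possible without transmitting cost functions.

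## Appendix

### A. Proof of Lemma 1

If $v(S)=0$, minimality gives $R=\emptyset$. Otherwise, the convex sets $\{\lambda:h_a(\lambda)<v(S)\}$, $a\in R$, have empty intersection. By Helly's theorem, the same holds for some $R'\subseteq R$ with $|R'|\le m+1$. Then $v(R')=v(S)$, and minimality gives $R'=R$.

Next, the sets $\{\lambda:h_a(\lambda)\le v(S)+\eta\}$, $a\in Q$, and the ball $\{\lambda:\|\lambda\|<\|\lambda(S)\|\}$ have empty intersection. Some $m+1$ or fewer of them also do. These include the ball, because all the other sets contain $\lambda(S)$. Hence $\lambda(R\cup Q')=\lambda(S)$ for some $Q'\subseteq Q$ with $|Q'|\le m$. Minimality gives $Q=R\cup Q'$.

Finally, let $Q\subseteq S'\subseteq S$. Monotonicity gives $v(S')=v(S)$. The feasible set in (5) for $S'$ therefore lies between those for $S$ and $Q$. These two sets have the same point of minimum norm, so $\lambda(S')=\lambda(S)$.

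### B. Proof of Lemma 2

By Lemma 1, the number of shares is at most

$$
n+(2m+1)nT\le2(m+1)nT=8(m+1)^2nH\le2^H.
$$

The last step uses $8(m+1)^2n\le2^{H/2}$ and $H\le2^{H/2}$.

The sizes of the shares of a node form a probability vector. Its entropy $\sum_a\theta_a\log_2(1/\theta_a)$ starts at zero and increases by exactly $\theta_a$ when $a$ is split. The vector has at most $2^H$ entries, so its entropy never exceeds $H$.

### C. Proof of Lemma 3

Condition on the history before stage $t$, and fix a share $a$. Let $\mathcal E_j$ be the event that $a$ objects to $S^{t,j}\setminus\{a\}$. This event depends only on the walks of the other shares, so it is independent of where $a$ lands.

By (5), no share objects to a set that contains it. Hence, if $a$ objects to $S^{t,j}$, then $\mathcal E_j$ occurs. Moreover, if $a$ lands at $j$ and $\mathcal E_j$ occurs, then removing $a$ changes $v(S^{t,j})$ or $\lambda(S^{t,j})$. In that case $a\in Q^{t,j}$ by Lemma 1, and $a$ is split. By (2),

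$$
\Pr(a\text{ is split in stage }t)\ge\sum_j\Pr(a\text{ lands at }j)\Pr(\mathcal E_j)\ge\frac1{2n}\sum_j\Pr(a\text{ objects to }S^{t,j}).
$$

Multiply by $\theta_a$ and sum over the shares of node $i$. Then take expectations and sum over $t$. The left side is at most $H$ by Lemma 2, and the right side equals $\frac1{2n}E[\sum_{t,j}\mu_i^{t,j}]$.

### D. Proof of Lemma 4

*1) Proof of (i):* Let $p$ be a common point. For $i\notin B$, write $p=\sum_\omega w_\omega\lambda_\omega$ with weights admissible for $Z_i$. Since $h_i$ is convex and nonnegative,

$$
\beta h_i(p)\le\sum_\omega\beta w_\omega h_i(\lambda_\omega)\le\sum_\omega c_{i\omega}h_i(\lambda_\omega).
$$

Sum over $i\notin B$ and use (4). The terms with $i\in B$ on the right side of the claim are nonnegative.

*2) Proof of (ii):* Given $I$, let $w_\omega$ be proportional to $\min_{i\in I}c_{i\omega}$, with sum one. The normalizing constant is at least $\beta$, so these weights are admissible for every $i\in I$. Thus any $m+1$ or fewer of the $Z_i$ intersect, and Helly's theorem applies.

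### E. Proof of Theorem 2

*1) A sufficient condition:* Put $c_{i\omega}=q_\omega$ if $i\in S_\omega$ and $c_{i\omega}=0$ otherwise. Let $0<\beta\le1$. We claim that (9) follows from this property:

> (P) For every choice of the prices $\lambda_\omega$, all but at most $s$ of the sets $Z_i$ have a common point.

Indeed, (P) and Lemma 4(i) give

$$
\beta\big(f(x)-f_s^\star\big)\le\sum_\omega q_\omega\sum_{i\in S_\omega}h_i(\lambda_\omega)
$$

for all prices. By (4), the infimum of the right side is $\sum_\omega q_\omega r(S_\omega)$. The selected groups are disjoint, so this is the expected decrease in one iteration, and (9) follows by induction. For $\beta=0$, (9) holds because the cost never increases.

*2) Upper bound in part 1:* For $\beta=\rho(1)>0$, Lemma 4(ii) gives (P) with $s=0$.

*3) Proof of part 2:* We use two published results.

- Lovász's colorful Helly theorem [17]: if each of $m+1$ finite families of convex sets in $\mathbb R^m$ has empty intersection, then one can choose a set from each family so that the chosen sets have empty intersection.
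- The semialgebraic density theorem [18], [19, Theorem 1.1]: for every semialgebraic set $\Gamma\subseteq(\mathbb R^d)^{m+1}$ and every $\alpha>0$, there is a constant $C$ with the following property. If $P_0,\dots,P_m\subset\mathbb R^d$ are finite and $\Gamma$ contains at least a fraction $\alpha$ of $\prod_lP_l$, then $\Gamma\supseteq\prod_lP_l'$ for some $P_l'\subseteq P_l$ with $|P_l'|\ge|P_l|/C$.

Let $\beta=\rho(\nu)/(m+1)>0$ and fix the prices. Take a maximal collection of disjoint sets $I_1,\dots,I_J\subseteq\mathcal V$ with $|I_u|\le m+1$ and $\bigcap_{i\in I_u}Z_i=\emptyset$. Let $B$ be their union. By Helly's theorem, the sets $Z_i$ with $i\notin B$ have a common point. It remains to bound $|B|$, and we may assume $B\ne\emptyset$.

Apply Farkas' lemma to the inequalities that describe the polytopes $Z_i$, $i\in I_u$, and add up the weighted inequalities belonging to each $i$. This gives sets $G_i=\{\lambda:y_i^T\lambda\le\zeta_i\}\supseteq Z_i$, possibly with $y_i=0$, such that $\bigcap_{i\in I_u}G_i=\emptyset$ for every $u$. Each satisfies

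$$
\sum_{\omega:\ i\in S_\omega,\ \lambda_\omega\notin G_i}q_\omega<\beta.\tag{10}
$$

Otherwise, the $q$-weighted mean of these prices would lie both in $Z_i$ and in the convex complement of $G_i$.

By the colorful Helly theorem, each of the $J^{m+1}$ products $I_{u_0}\times\dots\times I_{u_m}$ contains a tuple with $G_{i_0}\cap\dots\cap G_{i_m}=\emptyset$. Such tuples therefore form at least a fraction $(m+1)^{-(m+1)}$ of $B^{m+1}$. Emptiness is a semialgebraic condition on the coefficients, and the condition depends only on $m$. Apply the density theorem to $P_l=\{(y_i,\zeta_i,i,l):i\in B\}$. It gives $B_0,\dots,B_m\subseteq B$, each of size at least $|B|/C_m$, such that every tuple in $B_0\times\dots\times B_m$ has empty intersection.

Suppose $|B|>C_m(\nu-1)$. Then we can shrink each $B_l$ to size exactly $\nu$. For every $\omega$, there is an $l$ such that $\lambda_\omega\notin G_i$ for all $i\in B_l$, since otherwise $\lambda_\omega$ would lie in all the sets of some tuple. By (10),

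$$
\nu\rho(\nu)\le\sum_\omega q_\omega\min_l|S_\omega\cap B_l|\le\sum_{l=0}^m\ \sum_{i\in B_l}\ \sum_{\omega:\ i\in S_\omega,\ \lambda_\omega\notin G_i}q_\omega<(m+1)\nu\beta=\nu\rho(\nu).
$$

This contradiction proves (P).

*4) Lower bounds:* Let $B_0,\dots,B_m$ attain $\rho(\nu)$. Index coordinates by $0,\dots,m$, and set $b=0$, $x^0=0$,

$$
\mathcal X_i=\{z\in[0,1]^{m+1}:z_l=0\text{ if }i\notin B_l\},\qquad f_i(z)=-z_0,\qquad A_iz=(z_l-z_0)_{l=1}^m.
$$

The coupling constraint says that the $m+1$ coordinate totals are equal. The cost is the negative of their common value.

An exchange within $S_\omega$ changes this value by at most $\min_l|S_\omega\cap B_l|$. The expected decrease in $k$ iterations is therefore at most $k\nu\rho(\nu)$. If at most $s$ nodes are frozen and the common value is below $\nu-s$, the other nodes can raise every total to $\nu-s$. Hence $f(x^0)-f_s^\star\ge\nu-s\ge\nu/2$, which proves part 3.

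For $\nu=1$, the error of group reallocation equals $1$ until a group containing $B_0\cup\dots\cup B_m$ is selected, and it is $0$ afterwards. This happens with probability $\rho(1)$ per iteration, which gives the equality in part 1.

### F. Proof of Theorem 3

We verify (P). Fix the prices, and put $y_j=(\lambda_j,1)\in\mathbb R^{m+1}$ and $K=2(m+1)$.

*1) Reweighting:* We first find $\tau_j\in[0,1]$, at least half of them equal to $1$, such that

$$
\tau_jy_jy_j^T\preceq K\,M(\tau)\quad\forall j,\qquad\text{where }M(\tau)=\frac1n\sum_j\tau_jy_jy_j^T.\tag{11}
$$

This is a form of the leverage-reducing reweighting in [20], and we include a proof. Work in the span of the $y_j$. Starting from $\tau^0=\mathbf 1$, set

$$
\tau_j^{l+1}=\min\big\{1,\ K/\big(y_j^TM(\tau^l)^{-1}y_j\big)\big\}>0.
$$

This map is monotone and $\tau^1\le\tau^0$, so the sequence decreases to a limit $\tau$. Passing to the limit in $\tau_j^{l+1}y_jy_j^T\preceq KM(\tau^l)$ gives (11). Furthermore,

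$$
\sum_j\tau_j^{l+1}y_j^TM(\tau^l)^{-1}y_j\le\sum_j\tau_j^ly_j^TM(\tau^l)^{-1}y_j\le n(m+1).
$$

Each $j$ with $\tau_j^{l+1}<1$ contributes $K$ to the left side, so there are at most $n/2$ such indices. These index sets increase with $l$, so the same bound holds for $\tau$.

*2) A common price:* Let $u_j=\sqrt{\tau_j}\,y_j$. On the span of the $u_j$, choose coordinates in which $\frac1n\sum_ju_ju_j^T=I$. Then $\sum_j\|u_j\|^2\le n(m+1)$, and (11) gives $\|u_j\|^2\le K$. Define

$$
\bar u=\frac1n\sum_ju_j,\qquad g_i=\sum_jW_{ij}u_j-\bar u,\qquad M_i=\sum_jW_{ij}u_ju_j^T.
$$

Applying the definition of $\sigma$ entry by entry gives

$$
\sum_i\big(K\|g_i\|^2+\|M_i-I\|_F^2\big)\le\sigma^2\sum_j\big(K\|u_j\|^2+\|u_j\|^4\big)\le4(m+1)^2\sigma^2n=\frac s2.
$$

For all but at most $s$ nodes, the summand on the left is thus at most $1/2$. For such a node, $M_i$ is invertible and $\sqrt K\|g_i\|+\|M_i-I\|\le1$. Hence $|u_j^TM_i^{-1}g_i|\le1$ for all $j$. The numbers $\alpha_{ij}=W_{ij}(1-u_j^TM_i^{-1}g_i)$ therefore lie in $[0,2W_{ij}]$, and they satisfy $\sum_j\alpha_{ij}u_j=\bar u$.

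In the original coordinates, $\bar u=\bar w\,(p,1)$ for some $p\in\mathbb R^m$, where $\bar w=\frac1n\sum_j\sqrt{\tau_j}\ge1/2$. It follows that $p$ is a convex combination of the $\lambda_j$ with weights

$$
\alpha_{ij}\sqrt{\tau_j}/\bar w\le4W_{ij}\le q_j/\beta.
$$

These weights vanish unless $i\in S_j$, so $p\in Z_i$. The point $p$ does not depend on $i$, which proves (P).

### G. Proof of Lemma 5

Put $\alpha=sD/(n\kappa)$. If $\alpha>1$, the claim follows from $f_s^\star-f^\star\le n\Delta$. Otherwise, fix a feasible $x$, a set $B$ with $|B|\le s$, and a price $\lambda$. Let $e=f(x)-f^\star$.

By (4), $\sum_ih_i(\lambda)\ge e$. By assumption, some $z\in\prod_i\mathcal X_i$ satisfies $\lambda^T(b-\sum_iA_iz_i)=n\kappa\|\lambda\|$, so also $\sum_ih_i(\lambda)\ge e-n\Delta+n\kappa\|\lambda\|$. Average these two bounds with weights $1-\alpha$ and $\alpha$, and use $h_i(\lambda)\le\Delta+D\|\lambda\|$ for $i\in B$. This gives

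$$
\sum_{i\notin B}h_i(\lambda)\ge e-\alpha n\Delta-s\Delta.
$$

Taking the infimum over $\lambda$ yields $f(x)-r(\mathcal V\setminus B)\le f^\star+s\Delta(1+D/\kappa)$.
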